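# The price of never switching in Bernoulli bandits with geometric termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of finitely many Bernoulli machines with unknown parameters is used at each stage, and play ends at the first failure. We ask how much is lost by choosing one machine and never leaving it. For independent machines and any summable discount sequence, the best single machine earns at least half of the optimal payoff, and one half is best possible. For dependent machines we study the worst ratio of the optimal payoff to that of the best single machine, over all priors and all numbers of machines. We determine it within universal constant factors for every summable discount sequence. Under geometric discounting with effective horizon $\ell$ it is $\zeta^{-2}\log\ell+O(1)$, where $\zeta$ is the first positive zero of the Bessel function $J_0$. Its supremum over discount sequences of horizon $n$ is exactly $\sum_{k\le n}(k-1)^{k-1}/k^k$.

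*Keywords:* Bernoulli bandit; stay-on-a-winner; geometric termination; dependent machines; Bessel function.

## 1. Introduction

In the bandit problem of Berry and Viscusi [4], a decision maker selects one of several Bernoulli machines at each stage and is paid for successes until the first failure occurs. Their leading examples are a worker who must leave a job after a bad outcome and a patient whose treatment ends at death. They show that it is optimal to use one machine throughout in two cases: when only one stage carries a reward, and when the machines are independent and discounting is geometric. Berry and Fristedt [3] extend the second case to independent machines with superregular (log-concave) discount sequences.

Outside these cases it can pay to abandon a machine that has never failed. Example 4.2 of [4] shows this for independent machines. For dependent machines the model has reappeared in the study of recommender systems. Ben-Porat, Cohen, Leqi, Lipton, and Mansour [2] solve the undiscounted problem with two machines and a two-point prior, and give an example in which switching is necessary. Keinan and Ben-Porat [7] treat finitely supported priors. They show that optimal strategies eventually stop switching when all the success probabilities are distinct, and they use the best single machine as the lower bound in a branch-and-bound algorithm.

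These results concern whether and when to switch. Our question is how much switching can be worth. If a patient is assigned one treatment for life, what fraction of the optimal payoff is guaranteed? With $m$ machines, the terminal reward theorem of [4] readily gives the fraction $1/m$. We know of no better general bound in the literature.

In Section 3 we show that independence raises the guarantee to $1/2$, whatever the number of machines and the discount sequence. The constant cannot be improved.

In Section 4 the machines may be dependent, and there is no longer a constant guarantee. We find the order of the worst ratio for each discount sequence, and its exact supremum for each finite horizon.

In Section 5 we return to the geometric sequences of [4] and remove the independence assumed there. The worst ratio then grows as the logarithm of the effective horizon, with coefficient $\zeta^{-2}=0.1729\ldots$.

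## 2. Statement of the general problem

There are $m<\infty$ machines with success probabilities $p_1,\dots,p_m$. Given these, all trials are independent. The vector $(p_1,\dots,p_m)$ has a prior distribution $F$, and $E$ denotes expectation under $F$. The machines are *independent* if $F$ is a product measure.

A success at stage $k$, with no earlier failure, is worth $\alpha_k\ge0$. We assume throughout that the discount sequence $A=(\alpha_1,\alpha_2,\dots)$ satisfies $0<\sum\alpha_k<\infty$.

Play continues only after successes, so a strategy is simply a sequence $w=(w_1,w_2,\dots)$ of machines. Randomizing among such sequences cannot help. The expected payoff of $w$ and the optimal payoff are

$$V(w)=\sum_{k\ge1}\alpha_k\,E(p_{w_1}\cdots p_{w_k}),\qquad V^*=\sup_wV(w).$$

Put $g(p)=\sum_k\alpha_kp^k$. Using only Machine $i$ earns $V_i=E\,g(p_i)$, and the best that can be done without switching is

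$$V^\circ=\max_iV_i .$$

We exclude the trivial case $V^\circ=0$, in which every $p_i$ is almost surely $0$. The *price of never switching* is

$$R(A)=\sup V^*/V^\circ,$$

the supremum being over all $m$ and all $F$.

We shall often use the inequality between the arithmetic and geometric means in the form

$$t_1\cdots t_k\le\frac1k\sum_{i=1}^kt_i^k\qquad(t_i\ge0).\tag{2.1}$$

It gives $E(p_{w_1}\cdots p_{w_k})\le\max_iEp_i^k$, which is the optimality assertion of [4, Theorem 3.1]. Summing over $k$ yields

$$V^*\le V_1+\dots+V_m\le mV^\circ.\tag{2.2}$$

## 3. Independent machines case

The first theorem says that under independence the number of machines is irrelevant to the guarantee.

**Theorem 3.1.** *For any number of independent machines and any discount sequence, $V^*\le2V^\circ$. No smaller constant is valid, even for two machines and nonincreasing discount sequences.*

**Remark.** The proof compares every machine with a fictitious known machine of value $V^\circ$. An unknown machine can outperform it later only by underperforming it earlier. Under independence these early losses multiply, and the later gains then form a telescoping sum. The division of the payoff into a threshold and an excess resembles Samuel-Cahn's proof of the prophet inequality [9]. Convexity of moments in the number of trials is the tool of [4, Theorem 3.1].

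**Proof of Theorem 3.1.** It suffices to treat sequences with $\alpha_k=0$ for $k>n$. Indeed, truncating $A$ does not increase $V^\circ$, and the truncated payoffs of any strategy increase to its full payoff. We may also discard any machine with $p_i=0$ almost surely.

Choose $q\in(0,1]$ with $g(q)=V^\circ$. Define

$$\beta_k=\alpha_kq^k/V^\circ,\qquad s_i(k)=E(p_i/q)^k,\qquad s_i(0)=1 .$$

Then

$$\sum_{k=1}^n\beta_k=1,\qquad\sum_{k=1}^n\beta_ks_i(k)=V_i/V^\circ\le1.\tag{3.1}$$

Fix a strategy $w$, and let $k_i$ be the number of uses of Machine $i$ in the first $k$ stages. By independence,

$$V(w)/V^\circ=\sum_{k=1}^n\beta_kS(k),\qquad\text{where }S(k)=\prod_is_i(k_i).$$

Let $a_i\in(0,1]$ be the minimum of $s_i$ on $\{0,\dots,n\}$, attained at $d_i$. Since $s_i$ is convex, it is nonincreasing up to $d_i$ and nondecreasing from $d_i$ to $n$.

Call Machine $i$ *ripe* at stage $k$ if $k_i\ge d_i$. Number the machines in the order in which they become ripe under $w$, breaking ties arbitrarily and putting last those that never do. We claim that, for $1\le k\le n$,

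$$S(k)\le1+\sum_{i=1}^ma_1\cdots a_{i-1}\,\bigl(s_i(k)-a_i\bigr).\tag{3.2}$$

Every term of this sum is nonnegative. Suppose that Machines $1,\dots,r$ are the ripe ones at stage $k$. Each of the others contributes a factor at most $1$ to $S(k)$. Put $h_i=k_i-d_i$ for $i\le r$, and $h=h_1+\dots+h_r$. If $h=0$, then $S(k)\le1$ and (3.2) holds.

If $h>0$, then Hölder's inequality and $d_i+h\le k$ give, for $i\le r$,

$$s_i(k_i)\le a_i^{1-h_i/h}\,s_i(d_i+h)^{h_i/h}\le a_i\bigl(s_i(k)/a_i\bigr)^{h_i/h}.$$

Let $l\le r$ maximize $s_l(k)/a_l$. Multiplying these inequalities, we obtain

$$S(k)\le a_1\cdots a_r\,\frac{s_l(k)}{a_l}=a_1\cdots a_r+\frac{a_1\cdots a_r}{a_l}\bigl(s_l(k)-a_l\bigr)\le1+a_1\cdots a_{l-1}\bigl(s_l(k)-a_l\bigr).$$

This proves (3.2). Now multiply (3.2) by $\beta_k$, sum over $k$, and use (3.1):

$$\frac{V(w)}{V^\circ}\le1+\sum_{i=1}^ma_1\cdots a_{i-1}(1-a_i)=2-a_1\cdots a_m\le 2.$$

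Sharpness is shown by the following example. ∎

**Example 3.1.** For $0<\varepsilon<1$, let $\alpha_1=1$ and $\alpha_k=\varepsilon^2(1-\varepsilon^3)^{k-2}$ for $k\ge2$. As in [4, Example 4.2], this is a geometric sequence with an enlarged first term. We have $\sum_{k\ge2}\alpha_k=1/\varepsilon$.

Let $p_1=1-\varepsilon$ be known. Let $p_2$ equal $1$ with probability $\varepsilon$ and $0$ otherwise. Then $V_1\le1+\varepsilon=V_2$. Using Machine 1 once and Machine 2 thereafter earns $2(1-\varepsilon)$. So $V^*/V^\circ\to2$ as $\varepsilon\to0$.

## 4. Dependent machines case

When the machines are dependent, surviving on one machine can remove most of the risk of trying the next. The bound (2.2) then cannot be improved, even without discounting.

**Example 4.1.** Fix $m$ and let $M$ be a large integer. Let $\alpha_k=1$ for $k\le\sum_{i=1}^mM^{3i}$ and $\alpha_k=0$ afterwards. The prior has $m$ support points. Point $r$ has weight $M^{1-3r}$, and there

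$$p_i=1-M^{-1-3i}\ \ (i<r),\qquad p_r=1-M^{1-3r},\qquad p_i=0\ \ (i>r).$$

Here and below we leave priors unnormalized, which does not affect $V^*/V^\circ$. Since $g(p)\le1/(1-p)$, each $V_i\le1+m/M$.

Now use the machines in order, Machine $i$ for $M^{3i}$ stages. At point $r$ the first $r-1$ runs are completed with probability at least $1-m/M$. The $r$th run then earns $(1-o(1))M^{3r-1}$ in expectation. Hence $V^*/V^\circ\to m$ as $M\to\infty$.

The example gains one unit for each of several widely separated time scales. The next theorem shows that, within constant factors, $R(A)$ counts the time scales on which $A$ can concentrate the payoff.

For $0<p\le1$, let $P_p$ be the law of a random stage $N$ with

$$P_p(N=k)=\alpha_kp^k/g(p),$$

and let $E_p$ be the corresponding expectation. Put $B_j=\{k:2^j\le k<2^{j+1}\}$ and

$$\eta_j=\sup_{0<p\le1}P_p(N\in B_j),\qquad K(A)=\sum_{j\ge0}\eta_j .$$

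Sums of maximized probabilities of this kind were introduced by Shtarkov [10] in universal coding.

**Theorem 4.1.** *For every discount sequence,*

$$K(A)/73\le R(A)\le2K(A).$$

*In particular, $R(A)$ is finite if and only if $K(A)$ is.*

**Proof.** For $k\in B_j$, (2.1) gives

$$p_{w_1}\cdots p_{w_k}\le2^{-j}\sum_{i<2^{j+1}}p_{w_i}^k.$$

Since $\sum_{k\in B_j}\alpha_kp^k\le\eta_jg(p)$, the stages in $B_j$ contribute at most $2\eta_jV^\circ$ to $V(w)$. This proves the upper bound.

For the lower bound we show that, for every positive integer $M$,

$$K(A)\ge4M+1\quad\text{implies}\quad R(A)\ge M/17.\tag{4.1}$$

This settles the case $K(A)=\infty$. Otherwise take $M=\lfloor(K(A)-1)/4\rfloor$. Since $R(A)\ge1$, we get $K(A)\le4M+5\le73R(A)$, also when $M=0$.

Let $B_{b_0}$ be the first block containing a positive $\alpha_k$. Suppose that $j>b_0$ and $\eta_j>0$. Then $P_p(N\in B_j)\to0$ as $p\to0$, so the supremum $\eta_j$ is attained at some $q_j\in(0,1]$. For $0<t<1$,

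$$\eta_j\ge P_{tq_j}(N\in B_j)\ge t^{2^{j+1}}\eta_j\big/E_{q_j}t^N .$$

Thus $E_{q_j}(1-t^N)\le1-t^{2^{j+1}}$. Dividing by $1-t$ and letting $t\uparrow1$ gives $E_{q_j}N\le2^{j+1}$.

Since each $\eta_j\le1$ and $K(A)\ge4M+1$, we can choose $b_0<b_1<\dots<b_M$ with

$$3\le\sum_{b_{r-1}<j\le b_r}\eta_j<4\qquad(r=1,\dots,M).$$

Let $Q_r$ be the largest of the $q_j$ with $b_0<j\le b_r$ and $\eta_j>0$. Put $n_0=0$ and $n_r=2^{b_r+2}$ for $r\ge1$. By Markov's inequality,

$$P_{Q_r}(N\le n_r)\ge\tfrac12.\tag{4.2}$$

For $j>b_0$, the conditional probability $P_p(N\in B_j\mid N<2^{j+1})$ is nondecreasing in $p$, because every power of $p$ in $B_j$ exceeds every earlier power. At $p=Q_r$ it is therefore at least $\eta_j$ whenever $b_0<j\le b_r$. Multiplying the complementary probabilities gives

$$P_{Q_r}(N<2^a)\le\exp\Bigl(-\sum_{a\le j\le b_r}\eta_j\Bigr)\qquad(a>b_0).\tag{4.3}$$

Now take $M$ machines and a prior with $M$ support points. Point $r$ has weight $1/g(Q_r)$, and there

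$$p_i=Q_r\exp(-2^{i-r}/n_i)\ \ (i<r),\qquad p_r=Q_r,\qquad p_i=0\ \ (i>r).$$

Use Machine $i$ at the stages $n_{i-1}<k\le n_i$. At point $r$, the probability of surviving stage $k\le n_r$ is at least

$$Q_r^k\exp\Bigl(-\sum_{i<r}2^{i-r}\Bigr)\ge Q_r^k/e.$$

By (4.2), $V^*\ge M/(2e)$.

On the other hand,

$$V_i=1+\sum_{d=1}^{M-i}E_{Q_{i+d}}\exp(-2^{-d}N/n_i).$$

On the event $N\ge4^dn_i$ the exponential is at most $e^{-2^d}$. For the complementary event, apply (4.3) with $r=i+d$ and $a=b_i+2d+2$. The sum in (4.3) omits at most $2d+1$ of the indices in $(b_i,b_{i+d}]$, so it is at least $3d-(2d+1)=d-1$. Hence

$$V_i\le1+\sum_{d\ge1}\bigl(e^{-2^d}+e^{1-d}\bigr)<3 .$$

Therefore $R(A)\ge M/(6e)\ge M/17$, which is (4.1). ∎

**Example 4.2.** Consider hyperbolic discounting: $\alpha_k=1/k$ for $k\le n$, and $\alpha_k=0$ afterwards. By the monotonicity used for (4.3),

$$\eta_j\le P_1(N\in B_j\mid N<2^{j+1})=O(1/j).$$

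If $j\ge1$ and $B_j\subset[1,n]$, then $p=1-2^{-j}$ gives a lower bound of the same order, because $g(p)\le j\log2$. So $R(A)$ has order $\log\log n$.

When only the horizon is specified, the worst case can be found exactly. Put

$$\mu_k=(k-1)^{k-1}/k^k,\qquad\mu_1=1.$$

These numbers decrease, and $\mu_1\cdots\mu_k=k^{-k}$. Telescoping weights of this form come from Pólya's proof of Carleman's inequality [8].

**Theorem 4.2.** *The supremum of $R(A)$ over discount sequences with $\alpha_k=0$ for $k>n$ is*

$$\mu_1+\dots+\mu_n=1+\frac14+\frac4{27}+\dots+\frac{(n-1)^{n-1}}{n^n}=\frac{\log n}e+O(1).$$

**Proof.** Applying (2.1) to the numbers $\mu_i^{1/k}t_i$ gives $t_1\cdots t_k\le\sum_{i\le k}\mu_it_i^k$. Hence

$$V(w)\le\sum_{i=1}^n\mu_iE\,g(p_{w_i})\le V^\circ\sum_{i=1}^n\mu_i .$$

For the converse, let $C$ be the supremum in the theorem. Take $0<\varepsilon<1$ and $\alpha_k=\varepsilon^{k^2-2nk}$ for $k\le n$. With $n$ machines, let $W(p)=\sum_k\alpha_kp_1\cdots p_k$. Let $\Lambda$ be the set of nonnegative vectors $\lambda\in\mathbb R^n$ with sum $C$. Every prior on $[0,1]^n$ satisfies $EW\le CV^\circ$, that is,

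$$\min_{\lambda\in\Lambda}E\Bigl[W(p)-\sum_i\lambda_ig(p_i)\Bigr]\le0 .$$

This expectation is continuous and affine in each of $F$ and $\lambda$. Both range over compact convex sets, with the weak topology on priors. By the minimax theorem, the maximum over $F$ and the minimum over $\lambda$ may be interchanged. So some $\lambda^\varepsilon\in\Lambda$ satisfies

$$W(p)\le\sum_i\lambda_i^\varepsilon g(p_i)\qquad\text{for all }p\in[0,1]^n.\tag{4.4}$$

Let $\varepsilon\to0$ along a sequence for which $\lambda^\varepsilon$ converges to some $\lambda\in\Lambda$.

Fix $k\le n$ and $t\in[0,1]^k$. In (4.4) put $p_i=\varepsilon^{2(n-k)}t_i$ for $i\le k$ and $p_i=0$ for $i>k$, and multiply by $\varepsilon^{k^2}$. The terms of degree $h$ then carry the factor $\varepsilon^{(h-k)^2}$. In the limit,

$$t_1\cdots t_k\le\sum_{i\le k}\lambda_it_i^k .$$

By homogeneity this holds for all $t\ge0$. Every $\lambda_i$ with $i\le k$ is positive, since otherwise we could let $t_i\to\infty$. The choice $t_i=\lambda_i^{-1/k}$ gives $\lambda_1\cdots\lambda_k\ge k^{-k}$. Thus $D_k=\sum_{i\le k}\log(\lambda_i/\mu_i)\ge0$ for every $k\le n$.

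Using $x-1\ge\log x$ and summing by parts,

$$C-\sum_{i=1}^n\mu_i\ge\sum_{i=1}^n\mu_i\log\frac{\lambda_i}{\mu_i}=\sum_{k<n}(\mu_k-\mu_{k+1})D_k+\mu_nD_n\ge0 .$$

The asymptotic formula follows from $\mu_k=1/(ek)+O(k^{-2})$. ∎

## 5. Geometric discounting case

Now let $\alpha_k=\alpha^{k-1}$ for $k\le n$ and $\alpha_k=0$ for $k>n$. Here $\alpha>0$, and $n=\infty$ is allowed when $\alpha<1$. These are the sequences of [4, Theorems 4.1 and 4.2], for which $V^*=V^\circ$ when the machines are independent. Define the *effective horizon* by

$$\ell=\min\{n,\,1/(1-\alpha)\}\ \text{ if }\alpha<1,\qquad\ell=n\ \text{ if }\alpha\ge1 .$$

Let $\zeta=2.4048\ldots$ be the first positive zero of $J_0$, and put $c=\zeta^{-2}$.

**Theorem 5.1.** *For every such geometric discount sequence,*

$$c\log\ell-1\le R(A)\le c\log\ell+5 .$$

*The lower bound holds even if we admit only priors under which all the $p_i$ are nondecreasing functions of one real random variable.*

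Thus the worst case, up to an additive constant, arises from a very ordinary kind of dependence: a more robust patient does better under every treatment.

We use two classical facts [11]. The first is the series $J_0(z)=\sum_{k\ge0}(-z^2/4)^k/(k!)^2$. The second is the product $J_0(z)=\prod_r(1-z^2/\zeta_r^2)$ over the positive zeros $\zeta=\zeta_1<\zeta_2<\cdots$. Put $y(s)=J_0(\zeta\sqrt s)$ and $\kappa_r=\zeta^2/\zeta_r^2\le1$. Then $y(0)=1$, $y(1)=0$, and

$$y(s)=\prod_r(1-\kappa_rs),\qquad(sy')'=-\frac y{4c},\qquad\sum_r\kappa_r=-y'(0)=\frac1{4c}.\tag{5.1}$$

For $0\le s<1$ define

$$u(s)=\frac s{1-s},\qquad\psi(s)=-\frac{4c\,s\,y'(s)}{y(s)}=4c\sum_r\frac{\kappa_rs}{1-\kappa_rs}.$$

By (5.1), $\psi$ is increasing and convex, and for $0<s<1$,

$$s\le\psi(s)\le u(s),\qquad\psi'(s)=1+\frac{\psi(s)^2}{4cs}.\tag{5.2}$$

The upper bound rests on the following inequality.

**Lemma 5.1.** *For $x_1,\dots,x_L\in[0,1)$,*

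$$\sum_{k=1}^Lx_1\cdots x_k\le u(x_1)+c\sum_{k=2}^L\frac{u(x_k)}{k-1}.$$

**Remark.** Passing from a linear equation such as (5.1) to a Riccati equation such as (5.2) is a standard way to prove Hardy-type integral inequalities; see Beesack [1] and Ghoussoub and Moradifam [6]. The constant $\zeta^2$ enters the improved Hardy inequality of Brezis and Vázquez [5] through the same eigenvalue problem. Here the variable $s$ is a survival probability.

**Proof of Lemma 5.1.** By continuity we may assume that all $x_k>0$. Put $s_k=x_1\cdots x_k$ and $\varphi(s)=\psi(s)-s\ge0$. By (5.2),

$$s_1+\varphi(s_1)\le u(x_1).$$

For $k\ge2$ we have $s_{k-1}-s_k=s_k/u(x_k)$. Convexity of $\varphi$ and (5.2) therefore give

$$\varphi(s_{k-1})-\varphi(s_k)\ge\frac{\psi(s_k)^2}{4c\,u(x_k)}.$$

Hence

$$s_k+k\varphi(s_k)-(k-1)\varphi(s_{k-1})\le\psi(s_k)-\frac{(k-1)\psi(s_k)^2}{4c\,u(x_k)}\le\frac{c\,u(x_k)}{k-1},$$

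where the last step maximizes a quadratic. Add these inequalities and discard $L\varphi(s_L)\ge0$. ∎

**Proof of Theorem 5.1.** *Upper bound.* Fix a prior and a strategy $w$. Put

$$x_i=\alpha p_{w_i}\in[0,\alpha],\qquad G(x)=\sum_{k=1}^nx^k,\qquad v=\alpha V^\circ .$$

Then $E\,G(x_i)\le v$ for every $i$, and $\alpha V(w)=E\sum_{k\le n}x_1\cdots x_k$.

Let $L=\lfloor\ell\rfloor$, $\gamma=L/(L+1)$, $t_i=\min(x_i,1)$ and $z_i=\max(x_i,1)$. We split the payoff into three parts.

First, since $\sum_{k\ge1}\gamma^k=L$, every $t\in[0,1]$ satisfies

$$\sum_{k>L}\gamma^kt^k\le t^L\sum_{k\le L}(1-\gamma^k)\le\sum_{k\le L}(1-\gamma^k)t^k .$$

So $u(\gamma t_i)\le\sum_{k\le L}t_i^k\le G(x_i)$. Lemma 5.1, applied to the numbers $\gamma t_i$, yields

$$E\sum_{k\le L}\gamma^kt_1\cdots t_k\le(1+c+c\log\ell)\,v.\tag{5.3}$$

Second, for $k\le L$, (2.1) and $1-\gamma^k\le k/(L+1)$ give

$$x_1\cdots x_k-\gamma^kt_1\cdots t_k\le(1-\gamma^k)t_1\cdots t_k+(z_1\cdots z_k-1)\le\sum_{i\le L}\Bigl(\frac{t_i^k}{L+1}+\frac{z_i^k-1}k\Bigr).$$

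For $z\ge1$ the ratio $(z^k-1)/k$ is nondecreasing in $k$. Chebyshev's sum inequality therefore gives

$$\sum_{k\le L}\frac{z^k-1}k\le\frac2{L+1}\sum_{k\le L}(z^k-1).$$

Since $t_i^k+z_i^k-1=x_i^k$, it follows that

$$E\sum_{k\le L}\bigl(x_1\cdots x_k-\gamma^kt_1\cdots t_k\bigr)\le\frac2{L+1}\sum_{i\le L}E\,G(x_i)\le2v.\tag{5.4}$$

Third, suppose that $L<k\le n$. This can occur only if $\alpha<1$ and $k>\ell=1/(1-\alpha)$, so that $\alpha<1-1/k$. The function

$$\frac{x^k}{G(x)}=\frac{x^{k-1}(1-x)}{1-x^n}$$

is then increasing on $(0,\alpha]$, where $x^n$ is read as $0$ if $n=\infty$. Thus $Ex_i^k\le v\alpha^k/G(\alpha)$ for all $i$. By (2.1),

$$E\sum_{L<k\le n}x_1\cdots x_k\le v.\tag{5.5}$$

Adding (5.3), (5.4) and (5.5) gives $V(w)\le(4+c+c\log\ell)V^\circ$.

*Lower bound.* The assertion is trivial for $\ell\le2$, so assume that $\Theta=\ell-1>1$.

The function $T=y^2$ decreases from $1$ to $0$ on $[0,1]$, with $T'<0$ on $[0,1)$. It is convex, being a limit of products of nonnegative, decreasing, linear functions. Let $\sigma$ be its inverse. For $0<\tau<1$ and $s=\sigma(\tau)$ put

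$$\rho(\tau)=\frac{\sigma(\tau)}{|\sigma'(\tau)|}=s|T'(s)|=\frac{\tau\,\psi(s)}{2c}.\tag{5.6}$$

Set $\sigma(\tau)=\rho(\tau)=0$ for $\tau\ge1$, and let

$$I=\int_0^1\sigma(\tau)\,d\tau=\int_0^1y(s)^2\,ds.$$

Convexity gives $s|T'(s)|\le T(0)-T(s)$ and $T(s)\ge1+sT'(0)=1-s/(2c)$. Consequently

$$\rho\le1,\qquad I\ge c .$$

Substituting $\tau=T(s)$, integrating by parts, and using (5.1), we also find

$$\int_0^1\frac{\rho(\tau)}\tau\,d\tau=\int_0^1\frac{sT'(s)^2}{T(s)}\,ds=4\int_0^1s\,y'(s)^2\,ds=\frac Ic.\tag{5.7}$$

Take $m=\lceil\Theta\rceil\le n$ machines. Give a parameter $\theta\in[1,\Theta]$ the unnormalized density $\theta^{-2}$. Set $p_k=x_k/\alpha$, where

$$x_k=\frac{\sigma(k/\theta)}{\sigma((k-1)/\theta)}\ \text{ if }k<\theta,\qquad x_k=0\ \text{ if }k\ge\theta .$$

For $k<\theta$ we have $x_k=e^{-h}$ with

$$h=\int_{k-1}^k\frac{dt}{\theta\rho(t/\theta)}.$$

By (5.6), $\theta\rho(t/\theta)=t\,\psi(\sigma(t/\theta))/(2c)$ is nondecreasing in $\theta$. Hence so is $p_k$.

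Moreover $u(x_k)=1/(e^h-1)\le1/h$. The Cauchy–Schwarz inequality then gives

$$u(x_k)\le\theta\int_{k-1}^k\rho(t/\theta)\,dt,\tag{5.8}$$

and this is trivially true for $k\ge\theta$ as well. If $\alpha<1$, then (5.8) implies $u(x_k)\le\Theta\le u(\alpha)$, so $p_k\le1$. If $\alpha\ge1$, then $p_k\le1$ is immediate. We have therefore defined a legitimate prior.

By (5.8) and (5.7), every machine satisfies

$$\alpha V_k\le\int_1^\Theta u(x_k)\frac{d\theta}{\theta^2}\le\int_{k-1}^k\int_0^\infty\rho(t/\theta)\frac{d\theta}\theta\,dt=\frac Ic .$$

Now use Machine $k$ at stage $k$, for $k\le m$. Given $\theta$, the payoff multiplied by $\alpha$ is $\sum_{k\ge1}\sigma(k/\theta)\ge\theta I-1$. Therefore

$$\alpha V^*\ge I\log\Theta-(1-1/\Theta).$$

Since $I\ge c$ and $c\log(\ell/\Theta)\le1/\Theta$, we conclude that

$$V^*/V^\circ\ge c\log\Theta-1+1/\Theta\ge c\log\ell-1 .\qquad∎$$

**Example 5.1.** The model of [7] has no discounting, an infinite horizon, and a finitely supported prior with all success probabilities at most some $\bar p<1$. Dividing these probabilities by $\bar p$ gives our problem with $\alpha=\bar p$ and $n=\infty$, up to a common factor in all payoffs.

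The payoffs compared in the lower bound above are expectations of continuous functions on $[0,1]^m$, so finitely supported priors approximate them arbitrarily well. By Theorem 5.1, the worst ratio of the optimum to the single-machine lower bound of [7], over all instances with a given $\bar p$, is

$$\zeta^{-2}\log\frac1{1-\bar p}+O(1).$$

## 6. Conclusions

The geometric discounting theorems of Berry and Viscusi assume both a particular discount sequence and independent machines. The two assumptions protect the single-machine strategy to very different degrees. If geometric discounting is dropped, that strategy still earns half of the optimum, however many machines are available. If independence is dropped, its share can tend to zero, though only as the reciprocal of the logarithm of the effective horizon.

The difference lies in the cost of trying a new machine. Under independence each new machine brings its own early risk, and these risks compound. Under dependence, surviving one machine can certify the next, and a strategy can collect a comparable payoff on each of many time scales.

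We have not determined the best constants in Theorem 4.1, the bounded term in Theorem 5.1, or the worst ratio for independent machines as a function of the discount sequence.
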